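# SHARP WORST-CASE BOUNDS FOR INFEASIBLE INTERIOR-POINT METHODS WITH PRESCRIBED UPDATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu and Roos showed that the quantity $\bar\kappa(\zeta)$ in the iteration bound of Roos's full-Newton step infeasible interior-point algorithm can be of order $\sqrt n$. We determine its supremum exactly for every $n\ge2$. We then prove a lower bound on the number of iterations itself. Suppose that a method fixes its starting point, residual levels and centering weights in advance, and keeps its complementarity products and Newton targets in a neighborhood of fixed width $\Gamma$ of these weights. To reduce the residuals by a factor $\epsilon$ on all problems having an optimal solution dominated by the starting point, it needs at least $(1-o(1))\,n\log(1/\epsilon)/(\gamma\Gamma^2)$ steps as $n\to\infty$ and $\epsilon\to0$. Here $\gamma=3.6107\ldots$ is an explicit algebraic number. The constant is sharp in the limit of narrow neighborhoods. For a sufficiently narrow neighborhood and large $n$, Roos's algorithm with update parameter $\beta/n$ fails on some problem if $\beta>\gamma$. If $\beta<\gamma$, it succeeds with asymptotically one Newton step per update, where for $\beta>3$ we allow some centering steps to be damped. The lower bound does not cover adaptive updates.

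**Key words.** linear optimization, infeasible interior-point algorithm, full-Newton step method, lower bound

**AMS subject classifications.** 90C05, 90C51

## 1. Introduction

Let $A\in R^{m\times n}$ have rank $m$, and let $b\in R^m$ and $c\in R^n$. These data define the LO (Linear Optimization) problem

$$\min\{c^Tx:\ Ax=b,\ x\ge0\} \tag{P}$$

and its dual

$$\max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}. \tag{D}$$

We write $e$ for the all-one vector and $e_i$ for the $i$-th unit vector. Products, quotients and functions of vectors are taken componentwise, and logarithms are natural.

Fix a starting point $x^0>0$, $s^0>0$. We call the problem *admissible* if it has an optimal solution $(x^*,y^*,s^*)$ with

$$0\le x^*\le x^0,\qquad 0\le s^*\le s^0,\qquad x^*s^*=0.$$

For $0<\nu\le1$, a pair $(x,s)$ is *$\nu$-feasible* if $x>0$, $s>0$ and, for some $y$,

$$b-Ax=\nu(b-Ax^0),\qquad c-A^Ty-s=\nu(c-s^0). \tag{1.1}$$

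With $w^x=\nu x^0+(1-\nu)x^*$ and $w^s=\nu s^0+(1-\nu)s^*$, these equations say that

$$x-w^x\in\ker A,\qquad s-w^s\in(\ker A)^\perp. \tag{1.2}$$

Roos [8] takes $x^0=s^0=\zeta e$ and $\mu=\nu\zeta^2$. An admissible problem then has, for each $\nu$, a unique $\nu$-feasible pair $(x(\nu),s(\nu))$ with $x(\nu)s(\nu)=\mu e$ (see [2, 8]). We call it the *center*. Put

$$\bar\kappa(\zeta)=\sup_{0<\nu\le1}\frac{\sqrt{\|x(\nu)\|^2+\|s(\nu)\|^2}}{\zeta\sqrt{2n}}.$$

Proximity to the center is measured by $\delta=\frac12\|v-v^{-1}\|$, where $v=\sqrt{xs/\mu}$.

The algorithm of [8] has parameters $\theta\in(0,1)$ and $\tau>0$, and starts at $\nu=1$. A main iteration begins with a *feasibility step* to the pair $(x+\Delta x,s+\Delta s)$ that satisfies (1.1) with $(1-\theta)\nu$ in place of $\nu$, together with

$$s\Delta x+x\Delta s=t-xs. \tag{1.3}$$

The target is $t=\mu e$ in [8] and $t=(1-\theta)\mu e$ in [3]; we allow either. Next, $\nu$ and $\mu$ are multiplied by $1-\theta$, and *centering steps* are taken until $\delta\le\tau$. These solve (1.3) with $t=\mu e$ and leave the residuals unchanged. The algorithm stops when $\nu R\le\epsilon$, where

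$$R=\max\{n\zeta^2,\ \|b-A\zeta e\|,\ \|c-\zeta e\|\}.$$

We assume $\epsilon<R$ and write $\ell=\log(R/\epsilon)$.

Roos bounded the number of Newton steps by $16\bar\kappa(\zeta)\sqrt n\,\ell$, proved $\bar\kappa(\zeta)\le\sqrt{2n}$, and conjectured that $\bar\kappa(\zeta)=1$. Gu and Roos [2] refuted the conjecture with examples in which $\bar\kappa(\zeta)$ reaches about $\sqrt{n/2}$. Later work reduced the iteration bound to $8n\ell$ [9] and extended the method to complementarity problems and other search directions [5, 6], again with bounds linear in $n$.

The examples in [2] show that an estimate through $\bar\kappa(\zeta)$ cannot give less than order $n\ell$. They leave open whether the algorithm works with a much larger $\theta$. Lower bounds on iteration counts are known for feasible path-following methods [1, 7], but we know of no published bound of order $n\ell$ in the present setting.

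Our first result closes the gap between [2] and [8].

**Theorem 1.1.** *Let $1\le m<n$ and $x^0=s^0=\zeta e$. The supremum of $\bar\kappa(\zeta)$ over all admissible problems of size $m\times n$ equals*

$$\frac{n+1+\sqrt{(n-1)(n+3)}}{2\sqrt{2n}}.$$

The other two results concern the number of steps. They involve the constant

$$\gamma=\min_{u>0}\frac{(1+u)(1+u^2)}{u}=3.6107\ldots,$$

where the minimum is attained at the root $u_*=0.6572\ldots$ of $2u^3+u^2=1$.

Let the starting point be arbitrary, and fix a *width* $\Gamma\ge1$. For $0<\nu\le1$, $0<\theta<1$ and a weight vector $\omega>0$, a *$(\nu,\theta,\omega)$-step* is a step from a $\nu$-feasible pair $(x,s)$ to a $(1-\theta)\nu$-feasible pair that satisfies (1.3) with

$$\omega\le xs\le\Gamma\omega,\qquad (1-\theta)\omega\le t\le\Gamma\omega. \tag{1.4}$$

The triple $(\nu,\theta,\omega)$ is *safe* if every admissible problem with $n$ variables and $m=1$ has at least one such step.

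**Theorem 1.2.** *Let $x^0,s^0>0$, $\Gamma\ge1$ and $n\ge50\Gamma^2+2$. Let $\nu_0=1$ and $\nu_{k+1}=(1-\theta_k)\nu_k$. If $(\nu_k,\theta_k,\omega^k)$ is safe for $0\le k<K$, then*

$$K\ge\frac1\gamma\left(\frac{n-2}{\Gamma^2}-7\right)\left(\log\frac1{\nu_K}-4\log\Gamma-15\right).$$

A method that prescribes the $\nu_k$ and $\omega^k$, obeys (1.4), and succeeds on all admissible problems can only use safe triples. The theorem applies even if the method does unlimited centering free of charge and chooses its targets within (1.4) with full knowledge of the problem. The weights need not be uniform or related to $\nu_k$. The theorem does not apply when the $\nu_k$ or $\omega^k$ are chosen adaptively, or to the homogeneous self-dual method [11], whose iteration bound grows as $\sqrt n$.

The last result shows that $\gamma$ is the correct constant. In it, a centering step is given the length

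$$\alpha=\min\{1,\ 2/(3\delta^2)\}. \tag{1.5}$$

Feasibility steps are always full.

**Theorem 1.3.** *Consider the algorithm above with $x^0=s^0=\zeta e$, step length (1.5) and $\theta=\beta/n$, where $\beta>0$ is fixed. Put $\lambda=\tau+\sqrt{1+\tau^2}$.*

(a) *If $\beta<\gamma$, there is a $\tau_0>0$ such that for each $\tau\in(0,\tau_0]$ there are constants $n_0$ and $C$ with the following property. On every admissible problem with $n\ge n_0$ the iterates stay positive, and the total number of feasibility and centering steps is at most*

$$(n/\beta+C)\,\ell+C.$$

*If $\beta\le3$, all these steps are full Newton steps.*

(b) *If $\beta>\gamma\lambda^8$, then for each sufficiently large $n$ there is an admissible problem with $m=1$ on which the algorithm leaves the positive orthant, provided $\epsilon$ is small enough.*

Since $\lambda\to1$ as $\tau\to0$, the threshold for $\theta$ in narrow neighborhoods is asymptotically $\gamma/n$. The feasibility steps of the algorithm satisfy (1.4) with $\Gamma=\lambda^4$. Hence, in the limit of large $n$ and $\ell$ and $\Gamma\to1$, the best coefficient of $n\ell$ among the methods covered by Theorem 1.2 is exactly $1/\gamma=0.2769\ldots$.

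## 2. The exact worst case of $\bar\kappa(\zeta)$

In this section we prove Theorem 1.1. By scaling we may take $\zeta=1$. Let $(x,s)$ be the center for some $\nu$, and put

$$D_i=x_i+s_i-1-\nu+(1-\nu)\left[x_i^*\left(\frac1{x_i}-1\right)+s_i^*\left(\frac1{s_i}-1\right)\right].$$

Since $xs=\nu e$ and $x^*s^*=0$, we have $\nu D_i=-(x_i-w_i^x)(s_i-w_i^s)$. So (1.2) gives

$$\sum_{i=1}^nD_i=0, \tag{2.1}$$

which is a form of identity (2.6) in [2]. As $D_i\ge x_i+s_i-2$, it implies the known bound

$$e^T(x+s)\le2n. \tag{2.2}$$

Let $M_i=\max\{x_i,s_i\}\ge\sqrt\nu$. The smaller of $x_i$ and $s_i$ is at most $1$, so its term in the square brackets is nonnegative. The other term is at least $\min\{0,1/M_i-1\}$. Hence $D_i\ge\psi(M_i)$, where

$$\psi(M)=\begin{cases}M+\nu/M-1-\nu,& M\le1,\\ M+1/M-2,& M\ge1.\end{cases}$$

Because $\psi\ge-(1-\sqrt\nu)^2\ge-(1-\nu)$, identity (2.1) yields

$$\sum_i\psi(M_i)\le0,\qquad \psi(M_i)\le(n-1)(1-\nu). \tag{2.3}$$

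Let $X$ be the larger root of $X+1/X=n+1$. Then $X>n$, $\psi(X)=n-1$, and the value in Theorem 1.1 is $X/\sqrt{2n}$. We claim that each $M=M_i$ satisfies

$$M^2+\frac{\nu^2}{M^2}\le\frac{X^2}{n}\,\bigl(1+\psi(M)\bigr). \tag{2.4}$$

If $M\le1$, the left side is at most $2M\le2(1+\psi(M))$, and $X^2/n>2$. Now let $M\ge1$. Since $0\le\psi'\le1$ on $[1,\infty)$, (2.3) gives $X-M\ge(n-1)\nu\ge\nu$. The function

$$F(M)=\frac{M^2}{1+\psi(M)}=M+1-\frac1{M^2-M+1}$$

has derivative at least $1$ on $[1,\infty)$. Thus $F(M)+\nu\le F(X)=X^2/n$. Multiplying by $1+\psi(M)\ge1$ gives (2.4).

Summing (2.4) and using (2.3), we obtain $\|x\|^2+\|s\|^2\le X^2$. This is the upper bound.

For the lower bound we adapt the construction of [2]. There $x^*$ is taken close to zero, whereas we take $x^*=e_1$ and $s^*=0$. For $0<\nu<1$ set $x_i=s_i=\sqrt\nu$ for $i>1$, and define $x_1>1$ and $s_1$ by

$$x_1+1/x_1-2=(n-1)(1-\sqrt\nu)^2,\qquad s_1=\nu/x_1.$$

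Then (2.1) holds, so the nonzero vectors $x-w^x$ and $s-w^s$ are orthogonal. As $1\le m<n$, there is an $m\times n$ matrix $A$ of rank $m$ with the first vector in its null space and the second in its row space. With $b=Ae_1$ and $c=0$ the problem is admissible, and $(x,s)$ is its center. Since $x_1\to X$ as $\nu\to0$, Theorem 1.1 follows. $\square$

| | $n=40$ | $n=160$ | $n=640$ |
|---|---|---|---|
| Largest value tabulated in [2] | 4.1137 | 8.2063 | 16.389 |
| Supremum (Theorem 1.1) | 4.5812 | 8.9998 | 17.916 |
| Upper bound of [8] | 8.9443 | 17.889 | 35.777 |

Table 2.1. *The worst case of $\bar\kappa(\zeta)$ compared with earlier values.*

## 3. Lower bound on the number of steps

A simple instance shows the mechanism. Take $\zeta=1$ and

$$\min\{x_2:\ x_1+4x_2=x_3+\dots+x_n,\ x\ge0\}.$$

At the center for $\nu=1/4$ we have $s_1=1/4-y$, $s_2=4s_1$ and $s_j=1/4+y<1/2$ for $j\ge3$. The primal equation then gives $s_1<2/(n+3)$. After a feasibility step, $s_2^+-4s_1^+=\theta$, so positivity of $s_1^+$ requires $s_2^+>\theta$. By (1.3), positivity of $x_2^+$ requires $s_2^+<2s_2$. Hence $\theta<16/(n+3)$.

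As in [1, 2], many identical dual constraints push the center toward the boundary. Here they push it against two constraints at once, one of which moves with $\nu$ while the other stays fixed. The next lemma optimizes this construction and extends it to arbitrary starting points and weights.

**Lemma 3.1.** *Let $(\nu,\theta,\omega)$ be safe, $0<\rho<1$ and $N\ge1$. Suppose that $N+2$ indices $j$ each satisfy at least one of*

$$\text{(I)}\quad \nu^2x_j^0s_j^0\le\rho^2\omega_j,\qquad\qquad\text{(II)}\quad \nu x_j^0s_j^0\ge6\Gamma\omega_j.$$

*Then $\theta\,\bigl(N(1-\rho)^2/\Gamma^2-3\bigr)<\gamma$.*

*Proof.* Put $G=N(1-\rho)^2$, and suppose that $\theta(G/\Gamma^2-3)\ge\gamma$. Then $G>3\Gamma^2$ and $\theta>\gamma\Gamma/G$.

Number the given indices so that $\omega_1\le\dots\le\omega_{N+2}$. Dividing $x^0$ and $\omega$ by a common factor affects neither safety nor (I) and (II), so we may assume $\omega_2=1$. An index $j$ with $3\le j\le N+2$ is of *type I* if it satisfies (I), and of *type II* otherwise.

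*The problem.* Let $d=(\Gamma/G)(1/u_*-u_*)\in(0,1)$. Take $A=a^T$, where $a_j=0$ for $j>N+2$ and

$$a_1=\nu s_1^0,\qquad a_2=\frac{s_2^0}{1-d},\qquad a_j=\begin{cases}-(1/\rho-1)\,\nu s_j^0,& j\text{ of type I},\\ \nu s_j^0/2,& j\text{ of type II}.\end{cases}$$

Let $x_j^*=x_j^0$ for $j$ of type II and $x_j^*=0$ otherwise. Let $s^*=s_2^0e_2$, $y^*=0$, $b=a^Tx^*$ and $c=s^*$. This problem is admissible, so it has a $(\nu,\theta,\omega)$-step. We mark quantities after the step by $+$.

We have $s=w^s-ya$. With $\sigma_i=s_i/a_i$ for $i=1,2$, this gives

$$\sigma_1=1-y,\qquad \sigma_2=1-d-y,\qquad s_1^+/a_1=\sigma_1-\theta-\Delta y.$$

Hence $y<1$ and $\Delta y<\sigma_1-\theta$. Put $f_j=a_j(w_j^x-x_j)$. The primal equation $a^Tx=a^Tw^x$ implies

$$a_1x_1+a_2x_2\ge\sum_{j=3}^{N+2}f_j, \tag{3.1}$$

and the same holds after the step.

*Before the step.* For type I, $y<1$ gives $s_j<\nu s_j^0/\rho$. Together with (I) this yields

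$$|a_j|/s_j>1-\rho,\qquad |a_j|w_j^x\le\rho(1-\rho)\omega_j. \tag{3.2}$$

As $x_js_j\ge\omega_j$, we get $f_j\ge(1-\rho)^2\omega_j$. For type II we have

$$s_j=a_j(2-y)>a_j,\qquad a_jw_j^x=a_jx_j^0\ge3\Gamma\omega_j. \tag{3.3}$$

So $a_jx_j\le\Gamma\omega_j$ and $f_j\ge2\Gamma\omega_j$.

Since $\omega_1\le\omega_2=1\le\omega_j$, inequality (3.1) now gives $G\le\Gamma(1/\sigma_1+1/\sigma_2)$. In terms of $z_i=G\sigma_i/\Gamma$ we have

$$1/z_1+1/z_2\ge1,\qquad z_1-z_2=1/u_*-u_*. \tag{3.4}$$

Equality holds at $(z_1,z_2)=(1+1/u_*,1+u_*)$. Therefore $z_2\le1+u_*$ and $z_1\le1+1/u_*<\gamma$. It follows that $\sigma_1<\theta$, and so $\Delta y<0$.

*After the step.* Equation (1.3) reads $sx^+=t-x\Delta s$.

For type I, $\Delta s_j=-\theta\nu s_j^0+|a_j|\Delta y<0$, so $s_jx_j^+\ge(1-\theta)\omega_j$. The step multiplies $w_j^x$ by $1-\theta$. Thus (3.2) gives $f_j^+\ge(1-\theta)(1-\rho)^2\omega_j$.

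For type II, $\Delta s_j=-a_j(2\theta+\Delta y)\ge-2\theta s_j$, so $a_jx_j^+\le s_jx_j^+\le(1+2\theta)\Gamma\omega_j$. Here $w_j^x$ does not change, and (3.3) gives $f_j^+\ge2(1-\theta)\Gamma\omega_j$.

For the first two coordinates we use $\Delta s_1>-s_1$ and

$$\Delta s_2/s_2=-\Delta y/\sigma_2>(\theta-\sigma_1)/\sigma_2>0.$$

Since $t_1,t_2,x_1s_1\le\Gamma$ and $x_2s_2\ge1$, inequality (3.1) after the step yields

$$(1-\theta)G\le a_1x_1^++a_2x_2^+<\frac{2\Gamma}{\sigma_1}+\frac{\Gamma}{\sigma_2}-\frac{\theta-\sigma_1}{\sigma_2^2}.$$

Substituting $\sigma_i=\Gamma z_i/G$ and using $\Gamma\ge1$, we obtain

$$\theta\left(\frac{G}{\Gamma^2}-z_2^2\right)<z_1+z_2+\frac{2z_2^2}{z_1}-z_2^2. \tag{3.5}$$

Regard the right side as a function of $z_2\in(0,1+u_*]$, with $z_1-z_2$ fixed. Put $q=z_2/z_1\in(0,1)$. By (3.4), $z_2\le1+q$ on this interval, so the derivative is

$$2+4q-2q^2-2z_2\ge2q(1-q)>0.$$

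The right side is therefore at most its value at $z_2=1+u_*$, which is $1+1/u_*+u_*(1+u_*)=\gamma$. As $z_2^2<3$, (3.5) contradicts our assumption. $\square$

If $6\Gamma\nu<1$ and $\rho=\sqrt{6\Gamma\nu}$, then every index satisfies (I) or (II). So for $n\ge3$ every safe triple with $6\Gamma\nu<1$ satisfies

$$\theta\left(\frac{n-2}{\Gamma^2}\Bigl(1-\sqrt{6\Gamma\nu}\Bigr)^2-3\right)<\gamma. \tag{3.6}$$

We must also rule out a single jump from a large value of $\nu$ to a very small one.

**Lemma 3.2.** *If $n\ge50\Gamma^2+2$ and $(\nu,\theta,\omega)$ is safe, then $1-\theta\ge1/(3074\,\Gamma^3)$.*

*Proof.* Take $\rho=1/2$. If at least $n-1$ indices satisfy (I) or (II), then Lemma 3.1 with $N=n-3\ge49\Gamma^2$ gives $\theta<1/2$.

Otherwise two indices, say $1$ and $2$, violate both conditions. Put $\pi_i=\nu^2x_i^0s_i^0$. By renumbering and scaling we may assume $\pi_1\le\pi_2=1$. Every pair obeying (1.4) then satisfies

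$$\pi_i/(6\Gamma)\le x_is_i\le4\Gamma\pi_i,\qquad i=1,2. \tag{3.7}$$

Let $\eta=1/(64\Gamma^2)$, $a_1=\nu s_1^0$ and $a_2=\nu s_2^0/\eta$. Consider a $(\nu,\theta,\omega)$-step for the admissible problem with $A=(a_1,-a_2,0,\dots,0)$, $b=0$ and $c=0$. The variables $\xi_i=a_ix_i$ and $\sigma_i=s_i/a_i$ satisfy

$$\xi_2-\xi_1=1/\eta-\pi_1,\qquad \sigma_1+\sigma_2=1+\eta,$$

and the step multiplies both right sides by $1-\theta$. From these equations and (3.7) we find in turn

$$\xi_2\ge\frac1{2\eta},\quad \sigma_2\le8\Gamma\eta,\quad \sigma_1\ge\frac12,\quad \xi_1\le8\Gamma,\quad \xi_2\le\frac2\eta,\quad \sigma_2\ge\frac{\eta}{12\Gamma}.$$

By (1.3) and (1.4), the entries of $x^+/x+s^+/s=e+t/(xs)$ lie in $[1,2\Gamma]$. Hence $\xi_1^+\le16\Gamma^2$. It follows that $\xi_2^+\le16\Gamma^2+(1-\theta)\xi_2$. Also $\sigma_2^+\le2(1-\theta)$. Therefore

$$1\le\frac{\xi_2^+}{\xi_2}+\frac{\sigma_2^+}{\sigma_2}\le\frac12+(1-\theta)(1+1536\,\Gamma^3),$$

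which proves the lemma. $\square$

*Proof of Theorem 1.2.* Put $B=(n-2)/\Gamma^2\ge50$ and $\bar\nu=1/(24\Gamma)$. If $\nu_K>\bar\nu$, the claimed bound is negative. Otherwise let $k_0$ be the first index with $\nu_{k_0}\le\bar\nu$. Lemma 3.2 gives

$$\log(1/\nu_{k_0})\le4\log\Gamma+11.3.$$

For $k_0\le k<K$ put $\rho_k=\sqrt{6\Gamma\nu_k}\le1/2$. Then (3.6) gives $\theta_k<1/2$ and

$$\log\frac{\nu_k}{\nu_{k+1}}\le\frac{\theta_k}{1-\theta_k}<\frac{\gamma}{B(1-\rho_k)^2-3-\gamma}.$$

Hence $\gamma>(B-7-2B\rho_k)\log(\nu_k/\nu_{k+1})$. Since $\nu_{k+1}>\nu_k/2$, we also have

$$\sum_{k=k_0}^{K-1}\rho_k\log\frac{\nu_k}{\nu_{k+1}}\le\sqrt2\int_0^{\bar\nu}\sqrt{6\Gamma\nu}\,\frac{d\nu}{\nu}=\sqrt2.$$

Summation gives $\gamma K\ge(B-7)\log(\nu_{k_0}/\nu_K)-2\sqrt2B$. The theorem follows because $2\sqrt2B\le3.3(B-7)$. $\square$

*Proof of Theorem 1.3(b).* If $\delta\le\tau$, then

$$\lambda^{-1}e\le v\le\lambda e. \tag{3.8}$$

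So a feasibility step that stays positive is a $(\nu,\theta,\omega)$-step with $\omega=\lambda^{-2}\mu e$ and $\Gamma=\lambda^4$. As $\beta>\gamma\Gamma^2$, inequality (3.6) fails for large $n$ and all sufficiently small $\nu$. Choose such a $\nu$ of the form $(1-\theta)^k$. Some admissible problem with $m=1$ has no $(\nu,\theta,\omega)$-step. Every centering phase terminates, by Lemma 4.3 below. Hence, if $\epsilon<\nu R$, the algorithm leaves the positive orthant on this problem at level $\nu$ or earlier. $\square$

## 4. A matching upper bound

It remains to prove Theorem 1.3(a). We again take $\zeta=1$, so that $\mu=\nu$. The constant $\gamma$ enters through the following inequality for projections.

**Lemma 4.1.** *Let $P$ be an orthogonal projection on $R^n$, and let $0\le a\le r$. Then*

$$\|Pa\|_\infty\le\|r\|_1/\gamma+\|Pr\|,\qquad \|Pa\|\le\|r\|_1/\sqrt8+\|Pr\|.$$

*Proof.* Let $z=Pz$ with $0<\|z\|\le1$. Let $[-M_-,M_+]$ be the smallest interval containing $0$ and all entries of $z$, and put

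$$H(z)=\frac{M_+M_-}{M_++M_-}\le\sqrt{\frac{M_+^2+M_-^2}{8}}.$$

By convexity, $\max\{z_j,0\}\le M_+(z_j+M_-)/(M_++M_-)$. Multiplying by $r_j$ and summing gives

$$z^Ta\le H(z)\|r\|_1+|z^Tr|\le H(z)\|r\|_1+\|Pr\|.$$

As $H(z)\le1/\sqrt8$, the second inequality follows.

For the first, note that $H(-z)=H(z)$. So it suffices to show $H(z)\le1/\gamma$ for $z=Pe_i\ne0$. For this vector $z_i=\|z\|^2$, and therefore

$$\sum_{j\ne i}z_j^2=z_i(1-z_i)\le1/4.$$

If $M_+>z_i$, then $M_+^2+M_-^2\le1/4$ and $H(z)\le1/\sqrt{32}<1/\gamma$. If $M_+=z_i$, write $M_-=uz_i$ with $u\ge0$. Then $u^2z_i^2\le z_i(1-z_i)$, so $z_i\le1/(1+u^2)$ and

$$H(z)=\frac{uz_i}{1+u}\le\frac{u}{(1+u)(1+u^2)}\le\frac1\gamma.\qquad\square$$

Consider a feasibility step from a $\nu$-feasible pair with $\delta\le\tau\le1/4$. By (3.8), $v\ge e/2$. Write the target as $t=\chi\nu e$ with $\chi\in\{1,1-\theta\}$. As in [8], we scale the directions:

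$$d_x=v\Delta x/x,\qquad d_s=v\Delta s/s.$$

Let $\mathcal L=\{vz/x:\ z\in\ker A\}$. Since $(v/x)(v/s)=e/\nu$, its orthogonal complement is $\{vz/s:\ z\in(\ker A)^\perp\}$. Let $P$ be the orthogonal projection onto $\mathcal L$, and let $Q=I-P$. Put

$$a=\frac{\nu v(e-s^*)}{s},\qquad a'=\frac{\nu v(e-x^*)}{x},\qquad p=Pa-Qa',\qquad h=\chi v^{-1}-v.$$

By (1.2) we have $Pd_s=-\theta Pa$ and $Qd_x=-\theta Qa'$. By (1.3), $d_x+d_s=h$. Hence

$$d_x=Ph+\theta p,\qquad d_s=Qh-\theta p,\qquad \|h\|\le2\tau+\lambda\theta\sqrt n. \tag{4.1}$$

**Lemma 4.2.** *If $\delta\le\tau\le1/4$, then*

$$\|p\|_\infty\le\lambda^3n/\gamma+4\lambda\sqrt n,\qquad \|p\|\le\lambda^3n/\sqrt8+4\lambda\sqrt n.$$

*Proof.* Put $r=vw^s/s$ and $r'=vw^x/x$. Then $0\le a\le r$ and $0\le a'\le r'$. One of $w_i^x,w_i^s$ equals $\nu$ and the other is at most $1$, so $rr'=w^xw^s/\nu\le e$. By (1.2), $v-r\in\mathcal L^\perp$ and $v-r'\in\mathcal L$. Their orthogonality gives

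$$\sum_i\bigl[v_i(r_i+r_i')-r_ir_i'\bigr]=\|v\|^2\le\lambda^2n. \tag{4.2}$$

Let $\bar r=\max\{r-v^{-1},0\}$ and $\bar r'=\max\{r'-v^{-1},0\}$. The $i$-th term of (4.2) is at least $v_i(\bar r_i+\bar r_i')$. If $\bar r_i$ or $\bar r_i'$ is positive, this follows from $r_ir_i'\le1$. If both vanish, it follows from $v_i(r_i+r_i')\ge\sqrt{r_ir_i'}\ge r_ir_i'$. Thus

$$\|\bar r\|_1+\|\bar r'\|_1\le\lambda^3n.$$

The entries of $v$ and of $r-\bar r$ lie in $[0,\lambda]$. Since $Pr=Pv$, we get

$$\|P\bar r\|=\|P(v-(r-\bar r))\|\le\lambda\sqrt n.$$

The vector $\bar a=\min\{a,\bar r\}$ satisfies $0\le\bar a\le\bar r$ and $\|a-\bar a\|\le\lambda\sqrt n$. Lemma 4.1, applied to $\bar a$ and $\bar r$, gives

$$\|Pa\|_\infty\le\|\bar r\|_1/\gamma+2\lambda\sqrt n,\qquad \|Pa\|\le\|\bar r\|_1/\sqrt8+2\lambda\sqrt n.$$

The same bounds hold for $Qa'$ with $\bar r'$ in place of $\bar r$. Adding them proves the lemma. $\square$

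The next lemma is a damped version of the standard estimate for a centering step; see [10].

**Lemma 4.3.** *A centering step of length (1.5) preserves $\nu$-feasibility and decreases $\delta^2$ by at least $\frac25\min\{\delta^2,\frac23\}$.*

*Proof.* For a centering step, $d_x$ and $d_s$ are orthogonal and $d_x+d_s=v^{-1}-v$. Put $\xi=\alpha d_xd_s$ and $\eta=\alpha\delta^2=\min\{\delta^2,2/3\}$. The entries of $\xi$ sum to zero, and $\xi\le\alpha(d_x+d_s)^2/4$. So the positive and negative parts of $\xi$ each have $1$-norm at most $\eta$.

The new value of $v^2$ is $(1-\alpha)v^2+\alpha(e+\xi)>0$. Positivity holds in the same way for every shorter step, so by continuity the new pair is positive. Since $4\delta^2=\sum_i(v_i^2-1)^2/v_i^2$ is convex in $v^2$, the new value of $\delta^2$ is at most

$$(1-\alpha)\delta^2+\frac\alpha4\sum_i\frac{\xi_i^2}{1+\xi_i}\le\delta^2-\eta+\frac14\left(\frac{\eta^2}{1+\eta}+\frac{\eta^2}{1-\eta}\right)\le\delta^2-\frac25\eta.\qquad\square$$

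To keep the leading constant, we need to show that centering is rare. Let $\nu_k=(1-\theta)^k$, and define $\phi^k\in R^n$ through the exact centers by

$$x(\nu_{k+1})=\sqrt{1-\theta}\,\exp(\phi^k)\,x(\nu_k),\qquad s(\nu_{k+1})=\sqrt{1-\theta}\,\exp(-\phi^k)\,s(\nu_k).$$

**Lemma 4.4.** *Let $\theta\le1/2$. For every $K$,*

$$\sum_{k=0}^{K-1}\|\phi^k\|^2\le3n\theta(1+K\theta). \tag{4.3}$$

*If $\|\phi^k\|\le1$, then at every $\nu_k$-feasible pair with $\delta\le1/4$ we have*

$$\theta\|p\|\le8\|\phi^k\|+4\theta\sqrt n. \tag{4.4}$$

*Proof.* Fix $k$, and write $\nu=\nu_k$, $\bar x=x(\nu_k)$ and $\bar s=s(\nu_k)$. Define $f$ and $g$ by $x(\nu_{k+1})=\bar x(e+f)$ and $s(\nu_{k+1})=\bar s(e+g)$. By (1.2),

$$\bar xf+\theta\nu(e-x^*)\in\ker A,\qquad \bar sg+\theta\nu(e-s^*)\in(\ker A)^\perp. \tag{4.5}$$

Put $\Phi_k=(e-s^*)^Tx(\nu_k)+(e-x^*)^Ts(\nu_k)$. By (2.2), $0\le\Phi_k\le2n$. The orthogonality in (4.5) gives

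$$-f^Tg=\theta(\Phi_{k+1}-\Phi_k)+\theta^2\nu(e-x^*)^T(e-s^*)\le\theta(\Phi_{k+1}-\Phi_k)+n\theta^2.$$

On the other hand, $(1+f_i)(1+g_i)=1-\theta$, and so

$$-f_ig_i=2\sqrt{1-\theta}\,\cosh\phi_i^k-2+\theta\ge\sqrt{1-\theta}\,(\phi_i^k)^2-\theta^2.$$

Summing over $i$ and $k$ yields $\sqrt{1-\theta}\sum_k\|\phi^k\|^2\le2n\theta+2Kn\theta^2$. This implies (4.3).

Now let $(x,s)$ be $\nu$-feasible with $\delta\le1/4$. Put $q=v\bar x/x$, so that $v\bar s/s=q^{-1}$. Then $v-q\in\mathcal L$ and $v-q^{-1}\in\mathcal L^\perp$, whence

$$\sum_iv_i(q_i+q_i^{-1}-2)=\|v-e\|^2\le4\delta^2\le1/4.$$

As $v_i\ge1/2$, it follows that $1/2\le q_i\le2$. By (4.5), $\theta Qa'=-Q(qf)$ and $\theta Pa=-P(g/q)$. Hence $\theta\|p\|\le2(\|f\|+\|g\|)$. If $\|\phi^k\|\le1$, then $|f_i|$ and $|g_i|$ are at most $2|\phi_i^k|+\theta$. This gives (4.4). $\square$

*Proof of Theorem 1.3(a).* Let $\tau\le\tau_0\le1/4$, where $\tau_0$ will be taken small in terms of $\beta$. Choose $n_0$ so that $\theta\sqrt n=\beta/\sqrt n\le\tau^2$ for $n\ge n_0$. All constants implied by $O(\cdot)$ below are absolute.

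Consider a main iteration that starts at a $\nu$-feasible pair with $\delta\le\tau$, as the first one does. By (4.1) and Lemma 4.2,

$$\|h\|=O(\tau),\qquad \theta\|p\|_\infty\le\beta/\gamma+O(\tau),\qquad \theta\|p\|\le\beta/\sqrt8+O(\tau).$$

The entries of $v+d_x$ and $v+d_s$ are thus at least $1-\beta/\gamma-O(\tau)$. For small $\tau_0$ the feasibility step therefore stays positive.

After this step and the update of $\mu$, the new scaled vector $v_+$ satisfies $v_+^2=(\chi e+d_xd_s)/(1-\theta)$. Consequently

$$\|v_+^2-e-d_xd_s\|=O(\tau^2),\qquad \|d_xd_s+\theta^2p^2\|=O(\tau). \tag{4.6}$$

Using $\|p^2\|\le\|p\|_\infty\|p\|$, we get

$$\min_i(v_+)_i^2\ge1-\frac{\beta^2}{\gamma^2}-O(\tau),\qquad \|v_+^2-e\|\le\frac{\beta^2}{\gamma\sqrt8}+O(\tau).$$

For small $\tau_0$ the new proximity $\delta_+$ therefore satisfies

$$\delta_+^2\le\frac{\|v_+^2-e\|^2}{4\min_i(v_+)_i^2}\le\frac{\beta^4}{32(\gamma^2-\beta^2)}+0.01. \tag{4.7}$$

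By Lemma 4.3, at most $C_1$ centering steps restore $\delta\le\tau$, where $C_1$ depends only on $\beta$ and $\tau$. By induction the algorithm is well defined. If $\beta\le3$, the right side of (4.7) is less than $0.64<2/3$, so every centering step is full.

The number $K$ of main iterations is at most $\ell/\theta+1$. If $\|\phi^k\|\le\tau$, then (4.1) and (4.4) give $\|d_x\|,\|d_s\|=O(\tau)$ in iteration $k$. By (4.6), $\delta_+=O(\tau^2)$, which is at most $\tau$ for small $\tau_0$. Such an iteration needs no centering. By (4.3), there are at most $3\beta(\ell+2)/\tau^2$ other iterations. The total number of Newton steps is hence at most

$$\frac{n\ell}{\beta}+1+\frac{3\beta C_1(\ell+2)}{\tau^2},$$

which is a bound of the stated form. $\square$

We have not determined whether the damping in (1.5) can be omitted for all $\beta<\gamma$. The vector weights in Theorem 1.2 follow the target-following framework of [4]; we also leave open whether the dependence of that theorem on the width $\Gamma$ is optimal.
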